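\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\rd}{\operatorname{round}}

\begin{document}
\title{An entropy-based converse for $\Sigma\Delta$ quantization in compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $s$-sparse signal in $\R^N$ can be recovered from $m$ subgaussian measurements, quantized by the greedy $r$th order $\Sigma\Delta$ scheme, with error $O(\lambda^{-r+1/2})$, provided $\lambda=m/(s\log(eN/s))$ is large enough. We prove that for $r,s\geq2$, no decoder and no matrix of operator norm $O(\sqrt N)$ has a worst-case error of smaller order. This holds on the signal class of Feng and Krahmer, which has no amplitude limit. It also holds for bounded signals if the matrix has integer entries, if arbitrarily small signal entries are allowed, or if the rounding is imprecise. For matrices with bounded entries we determine the order of the gain that a larger operator norm can bring. For $r=1$ our general bound is weaker by a factor $\log^{3/2}(e\lambda)$, and an explicit tight frame shows that this factor is sharp for fixed $s$.
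\end{abstract}

\section{Introduction}

\subsection{Compressed sensing}

In compressed sensing \cite{CRT,Donoho} one observes $y=\Phi x$, where $\Phi\in\R^{m\times N}$ has few rows and $x$ is $s$-sparse, that is, has at most $s$ non-zero entries. The standard condition for stable recovery is the following.

\begin{definition}
The restricted isometry constant $\delta_s$ of a matrix $A$ is the least $\delta$ for which $\bigl|\|Ax\|_2^2-\|x\|_2^2\bigr|\leq\delta\|x\|_2^2$ holds for all $s$-sparse $x$. If $\delta_s<1$, then $A$ is said to have the restricted isometry property (RIP).
\end{definition}

When the measurements are quantized with a fixed step size, one scales $\Phi$ to have entries of unit size and asks for the RIP of $m^{-1/2}\Phi$. Many standard matrices then share a second property: their rows are nearly orthogonal, in the sense that $\|\Phi\|_{2\to2}=O(\sqrt N)$. Examples are subgaussian matrices with $m\leq N$ and matrices formed from distinct rows of a Hadamard or cosine transform. We will see that this property alone limits the accuracy of $\Sigma\Delta$ quantization.

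\subsection{Quantization}

If each measurement is rounded separately, the error decays at best linearly in the number of measurements \cite{GVT,BJKS}. A $\Sigma\Delta$ scheme of order $r$ feeds its last $r$ rounding errors back into the next step. Such schemes give faster decay, and they retain it when the rounding thresholds are imprecise \cite{DD}. For smoothly varying frames, reconstruction with the Sobolev dual has error $O(m^{-r})$ \cite{BLPY}.

G\"unt\"urk et al.\ \cite{GLPSY} brought these schemes to compressed sensing with Gaussian matrices, and Krahmer, Saab and Y{\i}lmaz \cite{KSY} treated subgaussian ones. Feng and Krahmer \cite{FK} then found a criterion that can be tested on any matrix. Let $D$ be the difference matrix, let $V$ contain the right singular vectors of $D^{-r}$, and let $P_n$ keep the first $n$ coordinates. If $m^{-1/2}\Phi$ and $n^{-1/2}P_nV^*\Phi$ both have small $\delta_{2s}$, then a two-stage decoder has error $O(\Delta(m/n)^{-r+1/2})$. Here $\Delta$ is the step size, and the non-zero entries of the signal must exceed a constant multiple of $\Delta$. For subgaussian matrices one can take $n$ of order $s\log(eN/s)$.

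Later work removed the size condition and allowed noise and compressible signals \cite{SWY}. It also reached partial Fourier \cite{Wang}, partial circulant \cite{FKS}, and further structured matrices \cite{HS,AY}. The exponent in these results is at most $r-\frac12$, half an order below that for smooth frames.

Known lower bounds are of a different kind. They count bits and are exponentially small \cite{KW,BJKS}, or they count quantization cells, which gives the exponent $r+1$ for periodic bandlimited signals \cite{TV}, or they concern memoryless quantizers \cite{GVT,CMY}. We know of no earlier lower bound that matches \cite{FK}. In particular, it was not clear whether a better matrix or a better decoder could recover the missing half order or remove the logarithm.

\subsection{Contributions}

Throughout, $r\geq1$, $2\leq s\leq N$, and
\[
\ell:=s\log(eN/s)\leq m,\qquad \lambda:=m/\ell .
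\]
The quantizer is the greedy $r$th order scheme with alphabet $\Delta\Z$. It has \emph{tolerance} $\varepsilon\in[0,1]$ if each number that it rounds may first be perturbed by an unknown amount of at most $\varepsilon\Delta/2$; see Section~\ref{sec:sd}. For $a\geq0$ and $a+2\Delta\leq b\leq\infty$, let $\mathcal X(a,b)$ be the set of $s$-sparse vectors whose non-zero entries have modulus between $a$ and $b$. We study the error of the best decoder,
\[
\err(\Phi):=\inf_{\mathcal R}\ \sup_{x\in\mathcal X(a,b)}\ \sup_q\|x-\mathcal R(q)\|_2 .
\]
Here $q$ runs over the possible outputs for the input $\Phi x$, and $\mathcal R$ is an arbitrary map, which may depend on $\Phi$. Our lower bounds hold in each of four settings.
\begin{itemize}
\item[(S1)] $\varepsilon=0$ and $b=\infty$. This is the setting of \cite{FK}.
\item[(S2)] $\varepsilon=0$ and $a=0$.
\item[(S3)] $\varepsilon=0$ and $\Phi$ has integer entries.
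\item[(S4)] $\varepsilon>0$.
\end{itemize}
Put $\Delta_*=\Delta$ in (S1)--(S3) and $\Delta_*=\varepsilon\Delta$ in (S4).

\begin{theorem}\label{thm:lower}
Assume one of (S1)--(S4). Let $\Phi\in\R^{m\times N}$ and $K\geq1$.
\begin{itemize}
\item[(a)] If $\|\Phi\|_{2\to2}\leq K\sqrt N$, then
\[
\err(\Phi)\geq\frac{c\,\Delta_*}{K}\cdot
\begin{cases}
\lambda^{-r+1/2},& r\geq2,\\
\lambda^{-1/2}\log^{-3/2}(e\lambda),& r=1.
\end{cases}
\]
\item[(b)] If $\|\Phi\|_F^2\leq mN$, then $\err(\Phi)\geq c\,\Delta_*\lambda^{-r}$ for every $r\geq1$.
\item[(c)] Let $\Phi$ be random, and suppose that $\E\langle\Phi_i,w\rangle^4\leq K^4$ for every column $\Phi_i$ and every unit vector $w$. Then for every $r\geq1$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\err(\Phi)\geq c\,\Delta_*K^{-1}\lambda^{-r+1/2}.
\]
\end{itemize}
The constant $c>0$ depends only on $r$, and in (c) also on $\eta$.
\end{theorem}

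Part (a) assumes neither randomness nor the RIP. Its hypothesis is unaffected by reordering the rows, changing their signs, or multiplying $\Phi$ from the left by an orthogonal matrix, which are the devices used in \cite{Wang,HS,AY}.

Part (c) assumes no independence. It covers subgaussian matrices and partial circulant matrices with a subgaussian generator. It also shows that the hypothesis of \cite[Theorem 2]{FK} is necessary: if a subgaussian matrix gives an error $O(\Delta(m/s)^{-\alpha(r-1/2)})$ in (S1) with probability above $\frac12$, then $(m/s)^{1-\alpha}$ is at least a constant multiple of $\log(eN/s)$.

For $r\geq2$, the dependence on $K$ in (a) is sharp until the bound (b) takes over. It suffices to repeat each measurement.

\begin{theorem}\label{thm:upper}
There are an absolute constant $C_0$ and a constant $C_r$ depending only on $r$ with the following property. Let $m\leq N$, and let $d$ be an integer with $1\leq d\leq\lambda/C_r$. Let the $i$th row of $\Phi$ be row number $\lceil i/d\rceil$ of a matrix of independent uniform signs. Then with probability at least $1-4e^{-\ell}$, we have $\|\Phi\|_{2\to2}\leq C_0\sqrt{dN}$, the matrix $m^{-1/2}\Phi$ has $\delta_{2s}\leq\frac12$, and for all $a,b,\varepsilon$,
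\[
\err(\Phi)\leq C_r\,\Delta\,d^{-1/2}\lambda^{-r+1/2}.
\]
If $a\geq C_r\Delta$, the two-stage decoder attains this bound.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $r\geq2$, $\varepsilon=0$, $K\geq C_0$ and $C_r\ell\leq m\leq N$. In (S1) and (S2), the infimum of $\err(\Phi)$ over all matrices with entries in $[-1,1]$ and $\|\Phi\|_{2\to2}\leq K\sqrt N$ equals
\[
\frac{\Delta}{\min\{K,\sqrt\lambda\}}\left(\frac{s\log(eN/s)}{m}\right)^{r-1/2}
\]
up to factors depending only on $r$. If the entries are restricted to $\pm1$, the same is true for every class $\mathcal X(a,b)$.
\end{corollary}

In these settings, then, the missing half order is the price of nearly orthogonal rows. Moreover, Theorem~\ref{thm:lower}(c) and the case $d=1$ of Theorem~\ref{thm:upper} identify $\Delta\lambda^{-r+1/2}$ as the exact order of the error for Bernoulli matrices and $\varepsilon=0$. This holds for every $r\geq1$, and even for signals whose non-zero entries are all comparable to $\Delta$.

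The logarithm for $r=1$ in Theorem~\ref{thm:lower}(a) cannot be removed.

\begin{theorem}\label{thm:first}
Let $r=1$, let $k\geq3$ be an integer, and let $n\geq4sk$ be a power of two. For $m=4skn^2$ and $N=n^{k+1}$ there is an explicit $\Phi\in\R^{m\times N}$ with $\Phi\Phi^*=NI$ and columns of norm $\sqrt m$, such that $m^{-1/2}\Phi$ has $\delta_{2s}\leq\frac12$ and, for all $a,b,\varepsilon$,
\[
\err(\Phi)\leq C\sqrt s\,\Delta\,\lambda^{-1/2}\log^{-3/2}(e\lambda).
\]
Here $C$ is an absolute constant.
\end{theorem}

For fixed $s$ this matches Theorem~\ref{thm:lower}(a), including the power $\frac32$. Thus in the setting of \cite{FK}, a matrix with $\Phi\Phi^*=NI$ can beat subgaussian matrices by an unbounded factor at first order, and at no higher order.

Our lower bounds concern the worst signal. The signals used in (S1) may be exponentially large in $m$, while those used in (S2)--(S4) have entries of modulus at most $a+2\Delta$. We prove no lower bound when $\varepsilon=0$, $0<a<b<\infty$, and $\Phi$ is a non-integer matrix such as a Gaussian one.

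\subsection{Organization}

Section~\ref{sec:background} recalls the quantizer and the known results that we use. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}, Theorem~\ref{thm:upper} and Corollary~\ref{cor:minimax} in Section~\ref{sec:upper}, and Theorem~\ref{thm:first} in Section~\ref{sec:first}. Section~\ref{sec:general} treats compressible signals and other quantization rules, and Section~\ref{sec:conclusion} concludes.

\section{Background and previous results}\label{sec:background}

\subsection{Notation}

We write $\|\cdot\|_{2\to2}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\Phi_T$ for the submatrix with columns in $T$, and $1_T$ for the indicator vector of $T$. The integer nearest to $t$ is $\rd(t)$, with a fixed rule for ties. Logarithms are natural unless a base is shown, and $H$ denotes Shannon entropy. The symbols $\lesssim$ and $\gtrsim$ hide positive factors depending only on $r$, unless stated otherwise.

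\subsection{$\Sigma\Delta$ quantization}\label{sec:sd}

Given $y\in\R^m$, the greedy scheme with tolerance $\varepsilon$ starts from $u_i=0$ for $i\leq0$ and computes
\begin{equation}\label{eq:scheme}
v_i=y_i-\sum_{j=1}^r(-1)^j\binom rj u_{i-j},\quad
q_i=\Delta\rd\Bigl(\frac{v_i+e_i}{\Delta}\Bigr),\quad
u_i=v_i-q_i,
\end{equation}
where the $e_i$ are arbitrary numbers with $|e_i|\leq\varepsilon\Delta/2$. Let $S$ be the shift, $(Sy)_i=y_{i-1}$ with $y_0=0$, and let $D=I-S$. Then
\begin{equation}\label{eq:state}
D^ru=y-q,\qquad \|u\|_\infty\leq(1+\varepsilon)\Delta/2\leq\Delta .
\end{equation}
The matrix $D^{-r}$ is lower triangular with integer entries:
\begin{equation}\label{eq:inverse}
(D^{-r}y)_i=\sum_{j\leq i}\binom{i-j+r-1}{r-1}y_j .
\end{equation}

\subsection{The two-stage decoder and subgaussian matrices}

The following two results are needed only for Theorem~\ref{thm:upper}. The first is the analysis of the two-stage decoder in \cite{GLPSY} and \cite[Section 2.2]{FK}, which uses nothing about $q$ beyond \eqref{eq:state}.

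\begin{proposition}\label{prop:twostage}
There is a constant $A_r$ with the following property. Suppose that $m^{-1/2}\Phi$ has $\delta_{2s}\leq\frac12$, that $x\in\mathcal X(A_r\Delta,\infty)$, and that \eqref{eq:state} holds with $y=\Phi x$. Then the support $T$ of $x$ is found by thresholding a minimizer of $\|z\|_1$ subject to $\|\Phi z-q\|_2\leq2^r\Delta\sqrt m$. The Sobolev dual reconstruction $\hat x_T=(D^{-r}\Phi_T)^\dagger D^{-r}q$ satisfies
\[
\|x-\hat x\|_2\leq\frac{\Delta\sqrt m}{\sigma_{\min}(D^{-r}\Phi_T)} .
\]
\end{proposition}

The second is standard; see \cite[Theorem 9.2]{FR} and \cite[Theorem 5.39]{Vershynin}.

\begin{proposition}\label{prop:subg}
There is an absolute constant $C_0\geq1$ with the following property. Let $G\in\R^{n\times N}$ have independent entries of mean zero and variance one, with $\E e^{tG_{ij}}\leq e^{t^2/2}$ for all $t$. If $n\geq C_0\ell$, then $n^{-1/2}G$ has $\delta_{2s}\leq\frac14$ with probability at least $1-e^{-\ell}$. If $n\leq N$, then $\|G\|_{2\to2}\leq C_0\sqrt N$ with probability at least $1-e^{-N}$.
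\end{proposition}

\section{Entropy-based error analysis}\label{sec:lower}

We first show that the error is governed by the quantity
\[
\mu_s(\Phi):=\min\{\|D^{-r}\Phi h\|_\infty:\ h\text{ is $s$-sparse},\ \|h\|_2=1\}.
\]
To bound $\mu_s$, we take a random sparse vector $X$ and describe $D^{-r}\Phi X$ approximately, with entropy a small multiple of $\ell$. This is too little information to locate $X$. Hence two distant vectors have the same description, and their difference is a good choice of $h$.

\subsection{Indistinguishable signals}

It is classical that $\Sigma\Delta$ modulators resolve constant inputs poorly near rational values \cite{CB}. The same mechanism is behind the cases (S1)--(S3) below.

\begin{proposition}\label{prop:mu}
One always has $\err(\Phi)\leq2\Delta/\mu_{2s}(\Phi)$. In each of (S1)--(S4),
\[
\err(\Phi)\geq\frac{\Delta_*}{2}\min\Bigl\{1,\frac1{\mu_s(\Phi)}\Bigr\}.
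\]
\end{proposition}

\begin{proof}
For the upper bound, let the decoder return any $s$-sparse $\hat x$ with $\|D^{-r}(\Phi\hat x-q)\|_\infty\leq\Delta$. By \eqref{eq:state}, $x$ is such a vector, so $\|D^{-r}\Phi(x-\hat x)\|_\infty\leq2\Delta$.

For the lower bound, let $h$ attain $\mu_s$ and let $T$ be its support. Fix $0<t<\frac{\Delta_*}2\min\{1,1/\mu_s\}$ and put $w=tD^{-r}\Phi h$. Then $\|w\|_\infty<\Delta_*/2$ and $\|th\|_\infty<\Delta/2$. We will find an integer $n$ such that
\[
x_\pm=x_0\pm th,\qquad x_0=n\Delta1_T,
\]
lie in $\mathcal X(a,b)$ and have a common output. Every decoder then errs by at least $t$ on one of them, which proves the claim.

Let $\varepsilon=0$. If $z\in\Delta\Z^m$ and $\|D^{-r}y-z\|_\infty<\Delta/2$, then \eqref{eq:state} gives $\|D^{-r}q-z\|_\infty<\Delta$. Since $D^{-r}q\in\Delta\Z^m$, this forces $q=D^rz$. So $x_+$ and $x_-$ have the same output whenever
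\begin{equation}\label{eq:near}
\min_{z\in\Delta\Z^m}\|D^{-r}\Phi x_0-z\|_\infty<\Delta/2-\|w\|_\infty .
\end{equation}
In (S1), Dirichlet's theorem on simultaneous approximation gives arbitrarily large $n$ satisfying \eqref{eq:near}, and we take one with $n\Delta\geq a+\Delta/2$. In (S2) take $n=0$. In (S3) the left side of \eqref{eq:near} vanishes for every $n$, and we take $n\Delta\in[a+\Delta/2,a+3\Delta/2]$. In each case $x_\pm\in\mathcal X(a,b)$.

In (S4), choose $n$ as in (S3). Let $v,q,u$ be produced by \eqref{eq:scheme} from $y=\Phi x_0$ with all $e_i=0$. Now run the scheme on $\Phi x_\pm=y\pm D^rw$ with $e_i=\mp w_i$. If the states before step $i$ are $u_j\pm w_j$, then the first formula in \eqref{eq:scheme} gives $v_i\pm w_i$. Hence the output is $q_i$ and the new state is $u_i\pm w_i$. By induction both signals produce $q$.
\end{proof}

\subsection{Two entropy estimates}

Let $k=\lfloor s/2\rfloor$. Let $\Omega\subset\R^N$ consist of the vectors with exactly $k$ non-zero entries, each equal to $\pm k^{-1/2}$, and let $X$ be uniform on $\Omega$. For $v\in\R^N$,
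\begin{equation}\label{eq:moments}
\E\langle X,v\rangle^2=\frac{\|v\|_2^2}{N},\qquad
\E\langle X,v\rangle^4\leq3\,\E\Bigl(\frac1k\sum_{i\in\operatorname{supp}X}v_i^2\Bigr)^2\leq\frac3N\sum_{i=1}^Nv_i^4 .
\end{equation}
The next lemma is an entropy form of the packing argument used for lower bounds in sparse recovery \cite{DIPW,FPRU}.

\begin{lemma}\label{lem:collision}
If $F$ is a function on $\Omega$ with $H(F(X))<\ell/50$, then there are $x,x'\in\Omega$ with $F(x)=F(x')$ and $\|x-x'\|_2\geq1$.
\end{lemma}

\begin{proof}
Fix $x\in\Omega$. The event $\|X-x\|_2<1$ is the event $\langle X,x\rangle>\frac12$. Given the support of $X$, the variable $k\langle X,x\rangle$ is a sum of at most $k$ independent signs. By Hoeffding's inequality the event has probability at most $e^{-k/8}$. It also requires the two supports to share at least $\lceil k/2\rceil$ indices, which has probability at most $2^k(k/N)^{k/2}$. Its probability is therefore at most $e^{-g}$, where $g=\max\{\frac k8,\frac k2\log\frac N{4k}\}$. Since $2k\leq s\leq3k$,
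\[
\ell\leq3k\log(2e)+3k\log\frac N{4k}\leq(24\log(2e)+6)g\leq50g .
\]
If the conclusion failed, every value of $F(X)$ would have probability at most $e^{-\ell/50}$, and so $H(F(X))\geq\ell/50$.
\end{proof}

For $v>0$ put $\psi(v)=v\log(1+1/v)+\log(1+2v)$. For each $\theta\in(0,1)$ there is a constant $C_\theta$ such that $\psi(v)\leq C_\theta v^\theta$ for all $v>0$.

\begin{lemma}\label{lem:gibbs}
If $Z$ is a random integer vector with at most $n$ coordinates and $\E\|Z\|_1\leq nv$, then $H(Z)\leq n\psi(v)$.
\end{lemma}

\begin{proof}
The weights $\pi(j)=(1+2v)^{-1}(1+1/v)^{-|j|}$, $j\in\Z$, sum to one. By Gibbs' inequality, $H(Z)\leq-\E\sum_i\log\pi(Z_i)\leq n\psi(v)$.
\end{proof}

\subsection{Describing the integrated measurements}

Let $M=2^J$ with $m\leq M<2m$. For the rest of this section we append zero rows to $\Phi$ until it has $M$ rows, and take $D$ of size $M$. The numbers $m$ and $\lambda$ keep their values. The hypotheses of Theorem~\ref{thm:lower} are preserved, and $\mu_s$ does not decrease, because $D^{-r}$ is lower triangular.

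In place of the singular vectors of $D^{-r}$ we use a localized basis, the discrete form of Alpert's multiwavelets \cite{Alpert}. For a dyadic interval $Q\subset\{1,\dots,M\}$, let $\mathcal P_Q$ be the space of vectors that vanish outside $Q$ and agree on $Q$ with a polynomial of degree less than $r$. If $Q$ has halves $Q',Q''$, let $W_Q$ be the orthogonal complement of $\mathcal P_Q$ in $\mathcal P_{Q'}\oplus\mathcal P_{Q''}$. For $Q=\{1,\dots,M\}$, let $W_Q$ instead be all of $\mathcal P_{Q'}\oplus\mathcal P_{Q''}$. These spaces have dimension at most $2r$, and $\R^M$ is their orthogonal sum. Choose an orthonormal basis of each, and let $\W_j$ collect the basis vectors with $|Q|=2^j$, $1\leq j\leq J$. Then
\[
|\W_j|\leq n_j:=2rM2^{-j}.
\]

Let $w\in W_Q$ be a unit vector. By \eqref{eq:inverse}, $D^{-r}w$ vanishes to the left of $Q$. It also vanishes to the right of $Q$, since the binomial coefficient is a polynomial of degree $r-1$ in the summation index. On $Q$ it is bounded by $|Q|^{r-1}\|w\|_1\leq|Q|^{r-1/2}$. Consequently, for every $y\in\R^M$,
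\begin{equation}\label{eq:synthesis}
\|D^{-r}y\|_\infty\leq2r\sum_{j=1}^J2^{j(r-1/2)}\max_{w\in\W_j}|\langle y,w\rangle| .
\end{equation}
We now round the coefficients with a step that depends on the level, as in the classical entropy estimates for Sobolev balls \cite{BS}.

\begin{lemma}\label{lem:code}
Let $p\geq1$, $\gamma\geq0$, $B,\beta>0$, and $\alpha=r-\frac12+\gamma$. Let $Y$ be a random vector in $\R^M$ with
\begin{equation}\label{eq:levels}
\sum_{w\in\W_j}\E|\langle Y,w\rangle|^p\leq n_j(B2^{\gamma j})^p,\qquad1\leq j\leq J .
\end{equation}
If $\alpha>1/p$, let $P=I$. Otherwise let $P$ be the orthogonal projection onto the span of the $\W_j$ with $2^j>\lambda$. Then there is a map $F$ on $\R^M$ with $H(F(Y))\leq\beta\ell$ such that
\[
F(y)=F(y')\quad\Longrightarrow\quad\|D^{-r}P(y-y')\|_\infty\leq CB\lambda^\alpha ,
\]
where $C$ depends only on $r,p,\gamma,\beta$.
\end{lemma}

\begin{proof}
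Only the levels $j$ retained by $P$ appear in this proof. Put $\rho_j=2^j/\lambda$, so that $n_j\leq4r\ell/\rho_j$. Let $\kappa_j=\kappa_-:=\frac12(\alpha+1/p)$ if $\rho_j\leq1$, and $\kappa_j=\kappa_+:=\alpha+1$ if $\rho_j>1$. Levels of the first kind occur only if $\alpha>1/p$, and then $1/p<\kappa_-<\alpha$. With a constant $A$ to be chosen, set
\[
\tau_j=AB2^{\gamma j}\rho_j^{-\kappa_j},\qquad
F(y)=\bigl(\rd(\langle y,w\rangle/\tau_j)\bigr)_{j,\ w\in\W_j}.
\]
If $F(y)=F(y')$, then \eqref{eq:synthesis} gives
\[
\|D^{-r}P(y-y')\|_\infty\leq2rAB\lambda^\alpha\sum_j\rho_j^{\alpha-\kappa_j}.
\]
The terms of the sum are at most one and decay geometrically on both sides of $\rho_j=1$. So the sum is bounded in terms of $\alpha$ and $p$.

Since $|\rd(t)|\leq|2t|^p$, we may apply Lemma~\ref{lem:gibbs} at level $j$ with $v=(2/A)^p\rho_j^{p\kappa_j}$. By subadditivity of entropy,
\[
H(F(Y))\leq4r\ell\sum_j\rho_j^{-1}\,\psi\bigl((2/A)^p\rho_j^{p\kappa_j}\bigr).
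\]
Use $\psi(v)\leq C_\theta v^\theta$, choosing $\theta\in(0,1)$ with $\theta p\kappa_->1$ for the levels with $\rho_j\leq1$, and with $\theta p\kappa_+<1$ for the others. Each part of the sum is then at most a negative power of $A$ times a convergent geometric series, uniformly in $\lambda$ and $J$. Hence $H(F(Y))\leq\beta\ell$ for a sufficiently large $A=A(r,p,\gamma,\beta)$.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, except (a) for $r=1$]
By Proposition~\ref{prop:mu}, and since $K,\lambda\geq1$, it suffices to bound $\mu_s$ from above. Let $\Phi$ be deterministic, and suppose that $Y=\Phi X$ satisfies \eqref{eq:levels} with $\alpha>1/p$. Apply Lemma~\ref{lem:code} with $\beta=1/100$, and then Lemma~\ref{lem:collision} to $x\mapsto F(\Phi x)$. The resulting difference $x-x'$ is $s$-sparse and has norm at least one. Therefore
\begin{equation}\label{eq:mubound}
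\mu_s(\Phi)\leq CB\lambda^\alpha .
\end{equation}

(a) By \eqref{eq:moments}, $\E\langle Y,w\rangle^2=\|\Phi^*w\|_2^2/N\leq K^2$ for every unit vector $w$. So we can take $p=2$, $\gamma=0$ and $B=K$. For $r\geq2$ we have $\alpha=r-\frac12>\frac12$, and
\begin{equation}\label{eq:mua}
\mu_s(\Phi)\lesssim K\lambda^{r-1/2}.
\end{equation}

(b) Here $\sum_{w\in\W_j}\E\langle Y,w\rangle^2\leq\|\Phi\|_F^2/N\leq m\leq n_j2^j$. So we can take $p=2$, $\gamma=\frac12$ and $B=1$. Then $\alpha=r>\frac12$, and $\mu_s(\Phi)\lesssim\lambda^r$.

(c) Take $X$ independent of $\Phi$. By \eqref{eq:moments}, $\E\langle\Phi X,w\rangle^4\leq3K^4$ for every unit vector $w$. Apply Lemma~\ref{lem:code} to $Y=\Phi X$ with $p=4$, $\gamma=0$, $B=2K$ and $\beta=\eta/50$, noting that $\alpha\geq\frac12>\frac14$. Then
\[
H(F(\Phi X)\mid\Phi)\leq H(F(\Phi X))\leq\eta\ell/50 .
\]
By Markov's inequality, with probability at least $1-\eta$ the entropy of $F(\Phi X)$ for the realized $\Phi$ is below $\ell/50$. For such $\Phi$, Lemma~\ref{lem:collision} again gives \eqref{eq:mubound}.
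\end{proof}

The remaining case is the endpoint $\alpha=1/p=\frac12$. At the fine scales we record only the times at which the partial sums have moved appreciably. We count these times by the dyadic argument behind the variational Rademacher--Menshov inequality \cite{LL}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) for $r=1$]
Let $F$ and $P$ be given by Lemma~\ref{lem:code} for $Y=\Phi X$, $p=2$, $\gamma=0$, $B=K$ and $\beta=1/200$. With an absolute constant $A$ to be chosen, put
\[
\Lambda=\log(e\lambda),\qquad j_0=\lfloor\log_2\lambda\rfloor\leq2\Lambda,\qquad\tau=AK\lambda^{1/2}\Lambda^{3/2}.
\]
Since $\lambda\leq m/2$, we have $j_0<J$. For $x\in\Omega$ let $y=(I-P)\Phi x$. This vector is spanned by the $\W_j$ with $j\leq j_0$, so it sums to zero on every dyadic interval of length at least $2^{j_0}$.

Let $z=D^{-1}y$ and $z_0=g_0=0$. Define $g=g(x)\in\Z^M$ by
\[
g_i=\begin{cases}
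g_{i-1},&\text{if }|z_i-\tau g_{i-1}|\leq\tau,\\
\rd(z_i/\tau),&\text{otherwise.}
\end{cases}
\]
Then $\|z-\tau g\|_\infty\leq\tau$. Let $i_1<i_2<\cdots$ be the indices at which the second case occurs, let $i_0=0$, and put $t_\nu=|z_{i_\nu}-z_{i_{\nu-1}}|/\tau$. At each of these indices $|z_i-\tau g_i|\leq\tau/2$. It follows that $t_\nu\geq\frac12$ and
\[
|g_{i_\nu}-g_{i_{\nu-1}}|\leq t_\nu+1\leq6t_\nu^2 .
\]
Each interval $(i_{\nu-1},i_\nu]$ is a disjoint union of dyadic intervals, with at most two of each length. At most $2j_0$ of them are shorter than $2^{j_0}$, and $y$ sums to zero on the others. No dyadic interval is used for two values of $\nu$. By the Cauchy--Schwarz inequality,
\[
\|Dg\|_1\leq\frac{12j_0}{\tau^2}\sum_{Q\text{ dyadic},\ |Q|<2^{j_0}}\langle y,1_Q\rangle^2 .
\]

For $x=X$, \eqref{eq:moments} gives $\E\langle y,1_Q\rangle^2\leq K^2|Q|$. Hence
\[
\E\|Dg\|_1\leq\frac{12j_0^2K^2M}{\tau^2}\leq Mv,\qquad v:=\frac{48}{A^2\lambda\Lambda}.
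\]
Apply Lemma~\ref{lem:gibbs} to $Dg$, which determines $g$. Using $M\leq2\lambda\ell$ and $\log(\lambda\Lambda)\leq2\Lambda$, we obtain
\[
H(g(X))\leq Mv\bigl(2+\log(1+1/v)\bigr)\leq\frac{96\bigl(4+\log(1+A^2)\bigr)}{A^2}\,\ell .
\]
This is at most $\ell/200$ for large $A$. Lemma~\ref{lem:collision}, applied to $x\mapsto(F(\Phi x),g(x))$, now gives $x,x'\in\Omega$ with $\|x-x'\|_2\geq1$ and
\[
\|D^{-1}\Phi(x-x')\|_\infty\leq CK\lambda^{1/2}+2\tau\lesssim K\lambda^{1/2}\Lambda^{3/2}.
\]
Proposition~\ref{prop:mu} completes the proof.
\end{proof}

\section{Bernoulli matrices with repeated rows}\label{sec:upper}

We follow the idea of \cite{FK} and use the RIP of a low-frequency part of $\Phi$. To extract this part we apply iterated moving sums on disjoint windows, as in \cite{HS}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Psi$ be the underlying sign matrix, with $\lceil m/d\rceil$ rows, and let $\Psi'$ consist of its first $\lfloor m/d\rfloor$ rows. Put $\nu=\lceil C_0\ell\rceil$. Since $m/d\geq C_r\ell$, we may assume $\lfloor m/d\rfloor\geq\max\{10,(r+1)\nu\}$. For all $h$,
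\[
d\|\Psi'h\|_2^2\leq\|\Phi h\|_2^2\leq d\|\Psi h\|_2^2 .
\]
Apply Proposition~\ref{prop:subg} to $\Psi$ and $\Psi'$, and recall that $\ell\leq N$. Outside an event of probability at most $3e^{-\ell}$, we get $\|\Phi\|_{2\to2}\leq C_0\sqrt{dN}$ and
\[
\tfrac9{10}\cdot\tfrac34\,m\leq\|\Phi h\|_2^2\leq\tfrac{11}{10}\cdot\tfrac54\,m
\]
for all $2s$-sparse unit vectors $h$. This proves the first two assertions.

Let $L=d\lfloor m/((r+1)\nu d)\rfloor$. This is a multiple of $d$, and $L\geq m/(2(r+1)\nu)\gtrsim\lambda$. Divide the first $(r+1)L\nu$ row indices into $\nu$ consecutive windows of length $(r+1)L$. Put $\Gamma=I+S+\dots+S^{L-1}$, so that $\Gamma D=I-S^L$. For $z=D^{-r}\Phi h$ we have
\begin{equation}\label{eq:filter}
\Gamma^{r+1}\Phi h=(I-S^L)^r\,\Gamma z .
\end{equation}
Both polynomials in $S$ have degree less than $(r+1)L$. At the last index of a window, each side of \eqref{eq:filter} therefore involves only entries from that window.

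On the right, the coefficients are the numbers $(-1)^j\binom rj$, each occurring $L$ times. Their Euclidean norm is at most $2^r\sqrt L$. On the left, the coefficients sum to $L^{r+1}$. Adding them over each run of $d$ equal rows gives a vector $\omega$ with $(r+1)L/d$ entries and the same sum. By the Cauchy--Schwarz inequality,
\[
\|\omega\|_2^2\geq\frac{d\,L^{2r+1}}{r+1}.
\]
At the end of the $i$th window, the left side of \eqref{eq:filter} equals $\|\omega\|_2(Gh)_i$. Here each entry of $G\in\R^{\nu\times N}$ is a combination of entries of $\Psi$ with coefficient vector $\omega/\|\omega\|_2$. Different entries of $G$ use disjoint sets of signs, so Proposition~\ref{prop:subg} applies to $G$. Outside a further event of probability at most $e^{-\ell}$, every $2s$-sparse unit vector $h$ satisfies
\[
\tfrac34\nu\|\omega\|_2^2\leq\|\omega\|_2^2\|Gh\|_2^2\leq4^rL\|z\|_2^2 .
\]
It follows that
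\[
\|D^{-r}\Phi h\|_2\gtrsim\sqrt{d\nu}\,L^r\gtrsim\sqrt{dm}\,\lambda^{r-1/2}.
\]
In particular $\mu_{2s}(\Phi)\gtrsim\sqrt d\,\lambda^{r-1/2}$. The remaining assertions follow from Propositions~\ref{prop:mu} and~\ref{prop:twostage}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For the lower bound combine parts (a) and (b) of Theorem~\ref{thm:lower}, noting that sign matrices fall under (S3). For the upper bound apply Theorem~\ref{thm:upper} with $d=\lfloor\min\{K^2/C_0^2,\lambda/C_r\}\rfloor$. The probability there is positive because $\ell\geq2$.
\end{proof}

\section{A tight frame for first order quantization}\label{sec:first}

The construction combines two known objects. The positions of the non-zero blocks are those of DeVore's matrices \cite{DeVore}. The blocks are columns of a discrete Hilbert matrix, which underlies Menshov's example of an orthogonal system with large partial sums \cite{KS}.

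\begin{proof}[Proof of Theorem~\ref{thm:first}]
Define $U\in\R^{n\times n}$ by
\[
U_{ij}=\frac1{n\sin(\pi(i-j+\frac12)/n)} .
\]
This matrix is orthogonal. Indeed, its columns have norm one because $\sum_{i=1}^n\csc^2(t+\pi i/n)=n^2\csc^2(nt)$. Distinct columns are orthogonal because
\[
\csc t\,\csc t'=\frac{\cot t-\cot t'}{\sin(t'-t)}
\]
and the two resulting sums of cotangents run over the same full period.

The entries of column $j$ are negative for $i<j$ and positive for $i\geq j$. One of these two runs has length at least $n/2$. Since $|\sin t|\leq|t|$, the sum over that run has modulus at least
\begin{equation}\label{eq:run}
\frac1\pi\sum_{i=1}^{n/2}\frac1{i-\frac12}\geq\frac{\log n}{\pi}.
\end{equation}

Let $\mathbb F$ be the field with $n$ elements, and let $\chi:\mathbb F\to\{\pm1\}$ be a non-trivial additive character. Label the columns of $U$ as $U_\zeta$, $\zeta\in\mathbb F$, in any order. Put $d=4sk$ and fix distinct $\xi_1,\dots,\xi_d\in\mathbb F$. Divide the $m=dn^2$ row indices into consecutive windows of length $n$, labelled by the pairs $(i,\zeta)$ with $1\leq i\leq d$ and $\zeta\in\mathbb F$. The columns of $\Phi$ are indexed by the polynomials $f(t)=f_0+f_1t+\dots+f_kt^k$ over $\mathbb F$. Column $f$ equals
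\[
n\,\chi(f_3\xi_i)\,U_{f_2}\quad\text{on the window }(i,f(\xi_i)),\qquad i=1,\dots,d,
\]
and is zero elsewhere.

Each column has squared norm $dn^2=m$. Two distinct columns share at most $k$ windows, so their inner product has modulus at most $kn^2=m/(4s)$. Gershgorin's theorem gives $\delta_{2s}\leq\frac12$ for $m^{-1/2}\Phi$.

Next consider two rows, in the windows $(i,\zeta)$ and $(i',\zeta')$. If $i\neq i'$, then for given $f_2,\dots,f_k$ exactly one pair $(f_0,f_1)$ satisfies $f(\xi_i)=\zeta$ and $f(\xi_{i'})=\zeta'$. The inner product of the rows thus contains the factor $\sum_{f_3}\chi(f_3(\xi_i+\xi_{i'}))$. This factor vanishes, since $\xi_i+\xi_{i'}\neq0$ in characteristic two. If $i=i'$ and $\zeta\neq\zeta'$, the rows have disjoint supports. Within one window, $f_0$ is determined by the other coefficients, so the Gram matrix of the rows is $n^{k-1}n^2UU^*=NI$. Hence $\Phi\Phi^*=NI$.

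Finally, let $h$ be a $2s$-sparse unit vector, and choose $f$ with $|h_f|\geq(2s)^{-1/2}$. The other columns in the support of $h$ meet at most $(2s-1)k<d$ windows of column $f$. So on some window, $\Phi h=\pm nh_fU_{f_2}$. The sum of $\Phi h$ over any interval has modulus at most $2\|D^{-1}\Phi h\|_\infty$. By \eqref{eq:run},
\[
\mu_{2s}(\Phi)\geq\frac{n\log n}{2\pi\sqrt{2s}} .
\]
We have $sk\log n\leq\ell\leq2sk\log n$, and hence $2n^2/\log n\leq\lambda\leq4n^2/\log n$. Thus $n\log n\gtrsim\lambda^{1/2}\log^{3/2}(e\lambda)$, and Proposition~\ref{prop:mu} gives the error bound.
\end{proof}

\section{Generalization}\label{sec:general}

The estimate \eqref{eq:mua} holds at every sparsity level with $\ell\leq m$, so it also applies to compressible signals. The following lower bound has the same order as the upper bound for subgaussian matrices in \cite[Corollary 12]{SWY}.

\begin{corollary}
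Let $r\geq2$, $0<p<1$, $\varepsilon=0$, $K\geq1$ and $\|\Phi\|_{2\to2}\leq K\sqrt N$. If $C\log N\leq m\leq N$, then every decoder has worst-case error at least
\[
c\Bigl(\frac{\log N}{m}\Bigr)^{\frac{(1/p-1/2)(r-1/2)}{r+1/p-1}}
\]
on $\{x\in\R^N:\|x\|_p\leq1\}$. Here $C$ depends only on $r,p$, and $c>0$ only on $r,p,K,\Delta$.
\end{corollary}

\begin{proof}
Implicit constants may depend on $r,p,K,\Delta$. Put $\alpha=r-\frac12$, $\sigma=\frac1p-\frac12$ and $s=\lceil(m/\log N)^{\alpha/(\alpha+\sigma)}\rceil$. For large $C$ we have $2\leq s\leq N$ and $s\log N\lesssim\ell\leq m$. By \eqref{eq:mua}, some $s$-sparse unit vector $h$ satisfies
\[
\|D^{-r}\Phi h\|_\infty\lesssim\Bigl(\frac m{s\log N}\Bigr)^\alpha\leq s^\sigma .
\]
H\"older's inequality gives $\|h\|_p\leq s^\sigma$. For a small constant $c'$, the vectors $\pm c's^{-\sigma}h$ therefore lie in the unit ball of $\ell_p$. As in the proof of Proposition~\ref{prop:mu}, both produce the output $q=0$.
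\end{proof}

The argument for (S4) needs neither the greedy rule nor the alphabet $\Delta\Z$. Consider any scheme
\[
q_i=\mathcal Q\bigl(\varphi(y_i,u_{i-1},u_{i-2},\dots)+e_i\bigr),\qquad D^ru=y-q,\qquad|e_i|\leq\kappa,
\]
where $\mathcal Q$ maps into an arbitrary alphabet, for instance $\{\pm1\}$, and $\varphi$ has Lipschitz constant $B$ in the maximum norm. Replacing $y$ by $y\pm D^rw$ and $u$ by $u\pm w$ changes the value of $\varphi$ by at most $2^rB\|w\|_\infty$. So if $h$ attains $\mu_s(\Phi)$, then for every $x_0$ the signals $x_0\pm th$ have a common output as long as $2^rBt\mu_s(\Phi)\leq\kappa$. Our bounds on $\mu_s$ thus also limit one-bit schemes of this form with imprecise thresholds.

\section{Conclusion}\label{sec:conclusion}

In the settings (S1)--(S4) and for $r,s\geq2$, the rate that the RIP-based analysis of \cite{FK} gives for subgaussian matrices is optimal, including its logarithm, among all decoders and all matrices of operator norm $O(\sqrt N)$. With entries of unit size, giving up near-orthogonality of the rows gains at most half an order, and repeating rows achieves this gain. For $r=1$ we have found the exact order of the best error for tight frames when $s$ is fixed and the dimensions are those of Theorem~\ref{thm:first}. Its dependence on a growing $s$ remains open.

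\end{document}
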